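\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of the Last-Iterate Bound for AdaGrad-Norm\\ in Convex Non-Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the last iterate of AdaGrad-Norm on convex problems with bounded subgradients. \citet{pspg} bounded its error after $N$ steps in terms of the accumulated squared subgradient norms, and deduced the tight rate $N^{-1/4}$. We give a self-contained one-page proof of a bound that is smaller than theirs on every run. One use of convexity shows how much a Moreau envelope can grow in a step, and the total growth is controlled by a lower Riemann sum of one elementary integral. The proof needs no imported last-iterate inequality, no recursively defined weights, and no case analysis. We also show that the matching lower bound already holds in dimension two.
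\end{abstract}

\section{Introduction}

Subgradient methods are a basic tool for large non-smooth convex problems. AdaGrad \citep{mcmahan,duchi} sets their stepsizes from the subgradients seen so far. Its classical guarantees concern an average of the iterates, although an implementation usually returns the final one.

\citet{pspg} determined how the final iterate behaves for the scalar version of the method, AdaGrad-Norm. Their main theorem is an explicit bound involving the horizon $N$ and the sum of the squared subgradient norms. Its proof has three stages. It imports a weighted inequality of \citet{zamani}. It then defines the weights by a backward nonlinear recursion and estimates them. Finally, it bounds a series by sorting the iterations into layers, in three cases. We know of no other proof of this theorem.

\paragraph{Contributions.} We prove a stronger bound (Theorem~\ref{thm:main}) from two lemmas of a few lines each. Lemma~\ref{lem:step} concerns a single projected subgradient step and replaces the first two stages. Lemma~\ref{lem:sum} compares a sum with an integral and replaces the third. Nothing is used beyond convexity, the non-expansiveness of projections, and elementary calculus. The original theorem follows with all of its constants, and two of its four terms turn out to be unnecessary (Corollary~\ref{cor:original}). We also reprove the matching lower bound, using a planar example in place of one whose dimension can grow with $N$ (Theorem~\ref{thm:lower}).

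\paragraph{Structure of the paper.} We fix the setting in Section~\ref{sec:prelim} and trace the origin of each ingredient in Section~\ref{sec:related}. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} comments on their scope. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and the lower bound.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm on $\R^d$, $P_X$ for the projection onto a closed convex set $X$, and $\partial f(x)$ for the set of subgradients of $f$ at $x$. Logarithms are natural.

\paragraph{Problem setup.} Given a nonempty closed convex set $X\subseteq\R^d$ and a function $f$ that is finite on $X$, the task is to solve
\begin{equation}\label{eq:problem}
\min_{x\in X}f(x).
\end{equation}
The assumptions are those of \citet{pspg}.

\begin{assumption}\label{as:convex}
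The function $f$ is convex and attains its minimum over $X$ at a point $x^*$.
\end{assumption}

\begin{assumption}\label{as:bounded}
There is $G>0$ such that, at every $x\in X$, the set $\partial f(x)$ is nonempty and its elements have norm at most $G$.
\end{assumption}

The existence of subgradients is implicit in that paper, whose proof uses one at every iterate, including the last.

\paragraph{Considered method.} Fix $N\geqslant1$, $h>0$, $R>0$, and $x^1\in X$ with $\|x^1-x^*\|\leqslant R$. For $k=1,\dots,N$, AdaGrad-Norm takes any $g^k\in\partial f(x^k)$ and sets
\begin{equation}\label{eq:method}
x^{k+1}=P_X(x^k-h_kg^k),\qquad h_k=\frac{h}{G\sqrt{S_k}},\qquad S_k=1+\sum_{i=1}^k\frac{\|g^i\|^2}{G^2}.
\end{equation}
We put $S_0=1$. By Assumption~\ref{as:bounded},
\begin{equation}\label{eq:increments}
0\leqslant S_k-S_{k-1}\leqslant1\qquad\text{for }k=1,\dots,N.
\end{equation}
The following example explains why $h$ is scaled with the horizon, as $h=R/N^\gamma$.

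\begin{proposition}[{\citealp[Proposition~2.3]{pspg}}]\label{prop:example}
For all $N\geqslant1$ and $h>0$, some run of \eqref{eq:method} on $f(x)=G|x|$, $X=\R$, has $f(x^{N+1})-f(x^*)=Gh/\sqrt2$.
\end{proposition}
\begin{proof}
Start at $x^1=0$ and choose $g^1=\dots=g^{N-1}=0$, $g^N=G$. Then $x^{N+1}=-h/\sqrt2$.
\end{proof}

\section{Related Works}\label{sec:related}

\paragraph{Guarantees for AdaGrad-type methods.} Bounds for averaged iterates go back to \citet{mcmahan} and \citet{duchi}. It is standard in this literature to compare $\sum_k(S_k-S_{k-1})/S_k$ with $\int dt/t$; see, e.g., \citet{ward}. Lemma~\ref{lem:sum} extends that comparison to a sum that also involves the number of remaining iterations. The fact that this number controls the remaining growth of $S_k$, and the use of partial fractions, both appear in Lemma~A.2 of \citet{pspg}. There they are applied to layers of iterations indexed by integers. We apply them at each real $t$, which removes the layers, the rounding, and the cases. For smooth objectives, stochastic gradients, and fixed parameters, \citet{ou} showed that the last iterate has no universal rate.

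\paragraph{Last-iterate convergence for subgradient methods.} \citet{shamir} bounded the last iterate under standard stepsizes, at the cost of a logarithmic factor that \citet{harvey} proved necessary. \citet{zamani} obtained exact rates by measuring distances to a reference point that is moved toward the current iterate at each step. \citet{liu} extended this technique to stochastic methods. The convex combination in the proof of Lemma~\ref{lem:step} is one such move, and that idea is due to Zamani and Glineur.

\paragraph{Moreau envelopes as potentials.} \citet{davis} used a Moreau envelope with a fixed parameter to analyze subgradient methods on weakly convex problems. \citet{grimmer} interpreted their analysis of smooth SGD through an envelope whose parameter shrinks along the run. \citet{condat} made this envelope the potential itself, lowering its parameter by twice the stepsize at each step, and we borrow their potential. Their results concern proximal SGD with predetermined stepsizes, where the non-smooth part is accessed through its proximity operator, so they do not cover \eqref{eq:method}. Lemma~\ref{lem:step} is the counterpart of their one-step inequalities for a subgradient step.

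\section{Main Results}\label{sec:main}

\paragraph{Key technical idea.} The bound is expressed through
\begin{equation}\label{eq:S}
S:=S_{N-1}\in[1,N].
\end{equation}
In the notation of \citet{pspg}, $S=N^{2\delta}$ with $\delta\in[0,1/2]$; for $N=1$ take $\delta=0$. Iteration $k$ contributes little to the final error if $S_k$ is large, because its step is then short. It also contributes little if many iterations remain to correct it. By \eqref{eq:increments}, at least $S+1-t$ iterations remain, counting the current one, when the accumulator passes a level $t\in[1,S]$. Both effects are therefore captured by the single function $1/\big(t(S+1-t)\big)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:bounded}, for all $N\geqslant1$ and $h>0$, every run of \eqref{eq:method} satisfies
\begin{equation}\label{eq:main}
f(x^{N+1})-f(x^*)\leqslant\frac{GR^2\sqrt{S+1}}{2h(2N+1)}+\frac{Gh\,(1+\log S)}{\sqrt{S+1}}.
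\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The run in Proposition~\ref{prop:example} has $S=1$ and allows any $R>0$, so it attains \eqref{eq:main} in the limit $R\to0$. The main theorem of \citet{pspg} is a direct consequence of \eqref{eq:main}.

\begin{corollary}[{\citealp[Theorem~4.1]{pspg}}]\label{cor:original}
In the setting of Theorem~\ref{thm:main}, let $h=R/N^\gamma$ with $\gamma\in(0,1/2]$, and write $S=N^{2\delta}$. Then
\begin{multline*}
f(x^{N+1})-f(x^*)\leqslant\frac{GR}{2}\bigg(\frac{N^\gamma\sqrt{N^{2\delta}+1}}{2N+1}
+\frac{N^{-\gamma}\big(4\log(N^{2\delta})+5\big)\sqrt{N^{2\delta}+1}}{2\max\{N^{2\delta}-1,1\}}\\
+N^{-\gamma-2\delta}\sqrt{N^{2\delta}+1}+N^{-\gamma-\delta}\bigg).
\end{multline*}
\end{corollary}
\begin{proof}
The first term of \eqref{eq:main} equals the first term here. The second term of \eqref{eq:main} equals
\[
\frac{GR}{2}\cdot\frac{N^{-\gamma}(4\log S+4)\sqrt{S+1}}{2(S+1)},
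\]
which is less than the second term here because $S+1>\max\{S-1,1\}$. The last two terms are positive and are not needed.
\end{proof}

Removing the dependence on $S$ gives the worst-case rate with explicit constants.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $h=R/N^\gamma$. Then
\[
f(x^{N+1})-f(x^*)\leqslant\frac{GR}{4}\big(N^{\gamma-1/2}+5N^{-\gamma}\big).
\]
For $\gamma=1/4$ the right-hand side is $\frac32GRN^{-1/4}$.
\end{corollary}
\begin{proof}
In the first term of \eqref{eq:main}, use $S\leqslant N$ and $2N+1\geqslant2\sqrt{N(N+1)}$. In the second, the inequality $\log u\leqslant u/e$ gives $1+\log S=2\log\sqrt{eS}\leqslant2\sqrt{S/e}\leqslant\frac54\sqrt{S+1}$.
\end{proof}

\citet[Theorem~4.4]{pspg} showed that this order is exact for $\gamma\in(0,1/2]$. For $\gamma>1/4$, their example has dimension $\lceil16N^{1-2\gamma}\rceil$. Two dimensions suffice.

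\begin{theorem}\label{thm:lower}
Let $G,R,\gamma>0$, $N\geqslant1$, and $h=R/N^\gamma$. There are a problem \eqref{eq:problem} with $d\leqslant2$ satisfying Assumptions~\ref{as:convex} and~\ref{as:bounded}, and a run of \eqref{eq:method} with $\|x^1-x^*\|\leqslant R$, such that
\begin{equation}\label{eq:lower}
f(x^{N+1})-f(x^*)\geqslant\frac{GR}{8}\max\big\{N^{-\gamma},\,\min\{N^{\gamma-1/2},1\}\big\}.
\end{equation}
One can take $d=1$ if $\gamma\leqslant1/4$ or $16N^{1-2\gamma}\leqslant1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Adding coordinates on which $f$ does not depend gives \eqref{eq:lower} in every larger dimension, so the original lower bound is included.

\section{Conclusion}\label{sec:conclusion}

The last-iterate bound for AdaGrad-Norm follows from a one-step inequality and one integral, and this route also improves its constants. The argument uses two features of the setting. The stepsize is a scalar, so one Euclidean envelope serves all iterations. The subgradients are exact, so the envelope parameters may be chosen after the run. We make no claim about coordinate-wise or stochastic AdaGrad.

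\begin{thebibliography}{99}

\bibitem[Condat and Richt\'arik(2026)]{condat}
Condat, L. and Richt\'arik, P. (2026).
Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent.
arXiv:2611.32428.

\bibitem[Davis and Drusvyatskiy(2019)]{davis}
Davis, D. and Drusvyatskiy, D. (2019).
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1):207--239.

\bibitem[Duchi et~al.(2011)]{duchi}
Duchi, J., Hazan, E., and Singer, Y. (2011).
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159.

\bibitem[Grimmer and Shen(2026)]{grimmer}
Grimmer, B. and Shen, Q. (2026).
Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization.
arXiv:2610.42048.

\bibitem[Harvey et~al.(2019)]{harvey}
Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. (2019).
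Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, pages 1579--1613.

\bibitem[Liu and Zhou(2023)]{liu}
Liu, Z. and Zhou, Z. (2023).
Revisiting the last-iterate convergence of stochastic gradient methods.
arXiv:2312.08531.

\bibitem[McMahan and Streeter(2010)]{mcmahan}
McMahan, H. B. and Streeter, M. (2010).
Adaptive bound optimization for online convex optimization.
arXiv:1002.4908.

\bibitem[Ou and Wang(2026)]{ou}
Ou, W. and Wang, X. (2026).
Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds.
arXiv:2609.32729.

\bibitem[Preobrazhenskaia et~al.(2026)]{pspg}
Preobrazhenskaia, M., Sidorov, M., Preobrazhenskii, I., and Gorbunov, E. (2026).
Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization.
arXiv:2604.10728.

\bibitem[Shamir and Zhang(2013)]{shamir}
Shamir, O. and Zhang, T. (2013).
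Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{International Conference on Machine Learning}, pages 71--79.

\bibitem[Ward et~al.(2020)]{ward}
Ward, R., Wu, X., and Bottou, L. (2020).
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
\emph{Journal of Machine Learning Research}, 21(219):1--30.

\bibitem[Zamani and Glineur(2025)]{zamani}
Zamani, M. and Glineur, F. (2025).
Exact convergence rate of the last iterate in subgradient methods.
\emph{SIAM Journal on Optimization}, 35(3):2182--2201.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

\subsection{Proof Sketch}

For $\tau>0$ and $x\in X$, define the Moreau envelope
\[
M_\tau(x):=\inf_{z\in X}\Big\{f(z)+\frac{\|x-z\|^2}{2\tau}\Big\}.
\]
By definition, it lies between $f(x^*)$ and $f(x)$ and is non-increasing in $\tau$. It is close to $f(x^*)$ for large $\tau$ and close to $f(x)$ for small $\tau$. We follow it along the run while lowering $\tau$ linearly. Lemma~\ref{lem:step} bounds its growth in one step, and Lemma~\ref{lem:sum} adds up these bounds.

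\subsection{Key Lemma}

\begin{lemma}\label{lem:sum}
Let $S_0=1$, let $S_1,\dots,S_N$ satisfy \eqref{eq:increments}, and let $S=S_{N-1}$. Then
\[
\sum_{k=1}^N\frac{S_k-S_{k-1}}{S_k\,(N-k+1)}\leqslant\frac{1+2\log S}{S+1}.
\]
\end{lemma}
\begin{proof}
For $k<N$ and $t\in[S_{k-1},S_k]$, condition \eqref{eq:increments} gives $0\leqslant S-t\leqslant N-k$. Hence $0<t(S+1-t)\leqslant S_k(N-k+1)$, and the terms with $k<N$ add up to at most
\[
\int_1^S\frac{dt}{t(S+1-t)}=\frac1{S+1}\int_1^S\Big(\frac1t+\frac1{S+1-t}\Big)dt=\frac{2\log S}{S+1}.
\]
The last term is $1-S/S_N\leqslant1/(S+1)$, since $S_N\leqslant S+1$.
\end{proof}

\subsection{Technical Result}

\begin{lemma}\label{lem:step}
Let $x\in X$, $g\in\partial f(x)$, $a>0$, and $x^+=P_X(x-ag)$. Then, for every $\tau>0$,
\[
M_\tau(x^+)\leqslant M_{\tau+2a}(x)+\frac{a^2\|g\|^2}{2\tau}.
\]
\end{lemma}
\begin{proof}
Given $z\in X$, let $w=(\tau z+ax)/(\tau+a)\in X$. Non-expansiveness of $P_X$ and the subgradient inequality give
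\[
\|x^+-w\|^2\leqslant\|x-ag-w\|^2\leqslant\|x-w\|^2+2a\big(f(w)-f(x)\big)+a^2\|g\|^2.
\]
Using $w$ in the infimum that defines $M_\tau(x^+)$, we get
\[
M_\tau(x^+)\leqslant\frac{(\tau+a)f(w)-af(x)}{\tau}+\frac{\|x-w\|^2}{2\tau}+\frac{a^2\|g\|^2}{2\tau}.
\]
The first term is at most $f(z)$ by convexity. The second is at most $\|x-z\|^2/\big(2(\tau+2a)\big)$, because $x-w=\frac{\tau}{\tau+a}(x-z)$ and $(\tau+a)^2\geqslant\tau(\tau+2a)$. Now take the infimum over $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a run of \eqref{eq:method} and put
\[
\eta:=\frac{h}{G\sqrt{S+1}},\qquad \tau_k:=\big(2(N-k)+1\big)\eta\quad\text{for }k=0,\dots,N.
\]
For $1\leqslant k\leqslant N$ we have $S_k\leqslant S+1$, so $h_k\geqslant\eta$ and $\tau_k+2h_k\geqslant\tau_{k-1}$. Also $\tau_k\geqslant(N-k+1)\eta$. Lemma~\ref{lem:step} and the monotonicity of $M_\tau$ in $\tau$ therefore give
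\[
M_{\tau_k}(x^{k+1})-M_{\tau_{k-1}}(x^k)\leqslant\frac{h_k^2\|g^k\|^2}{2\tau_k}\leqslant\frac{h^2}{2\eta}\cdot\frac{S_k-S_{k-1}}{S_k\,(N-k+1)}.
\]
Sum over $k$, apply Lemma~\ref{lem:sum}, and use $h^2=\eta^2G^2(S+1)$ to obtain
\[
M_\eta(x^{N+1})\leqslant M_{\tau_0}(x^1)+\eta G^2\big(\tfrac12+\log S\big).
\]
On the right, the choice $z=x^*$ gives $M_{\tau_0}(x^1)\leqslant f(x^*)+R^2/(2\tau_0)$. On the left, $M_\eta(x^{N+1})\geqslant f(x^{N+1})-\eta G^2/2$, because Assumption~\ref{as:bounded} implies, for all $x,z\in X$,
\[
f(x)\leqslant f(z)+G\|x-z\|\leqslant f(z)+\frac{\|x-z\|^2}{2\eta}+\frac{\eta G^2}{2}.
\]
Hence
\[
f(x^{N+1})-f(x^*)\leqslant\frac{R^2}{2(2N+1)\eta}+\eta G^2(1+\log S),
\]
which is \eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Case 1: $\gamma\leqslant1/4$.} The maximum in \eqref{eq:lower} equals $N^{-\gamma}$, and Proposition~\ref{prop:example} gives the error $GRN^{-\gamma}/\sqrt2$ with $d=1$.

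\paragraph{Case 2: $\gamma>1/4$.} The maximum now equals $\min\{N^{\gamma-1/2},1\}$. As in \citet{pspg}, we keep $\|g^k\|=G$, so that the stepsizes are too small to reach the minimizer. We do this with one oscillating coordinate. (Oscillations are also used to inflate the accumulator in the stochastic examples of \citealp{ou}.) Let $X=\R^2$, $x^1=(R,0)$, $x^*=0$, and
\[
f(u,v)=\varepsilon|u|+\sqrt{G^2-\varepsilon^2}\,|v|,\qquad\varepsilon=G\min\big\{\tfrac14N^{\gamma-1/2},\,1\big\}.
\]
Both assumptions hold. At $(u,v)$ choose the subgradient $\big(\varepsilon\operatorname{sign}u,\sqrt{G^2-\varepsilon^2}\operatorname{sign}v\big)$, with the convention $\operatorname{sign}0=1$. Its norm is $G$, so $h_k=h/(G\sqrt{k+1})$, and the first coordinate moves in total by at most
\[
\varepsilon\sum_{k=1}^Nh_k\leqslant\frac{2\varepsilon h\sqrt N}{G}\leqslant\frac R2.
\]
Therefore
\[
f(x^{N+1})-f(x^*)\geqslant\frac{\varepsilon R}{2}\geqslant\frac{GR}{8}\min\{N^{\gamma-1/2},1\}.
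\]
If $16N^{1-2\gamma}\leqslant1$, then $\varepsilon=G$ and the coordinate $v$ can be deleted.\qed

\end{document}
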